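# Absolute norms with spherical copulas in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $L_p$-norm on $\mathbb R^n$ has a spherical copula only if $p\ge n-1$, and it then differs from the maximum norm by a factor tending to one. We determine what remains of this restriction for arbitrary absolute norms. The largest possible factor converges, as $n\to\infty$, to an explicit constant $\kappa\approx1.272$. Among permutation invariant absolute norms with a spherical copula there is an asymptotically largest one, which we construct. We also characterize the suitably normalized rearrangement invariant norms on bounded random variables that arise as limits: they are those that ignore all values below the exponential of the differential entropy.

## 1 Introduction

A distribution with a density is spherical with respect to a norm if the density is a function of that norm. The Euclidean case is classical, and $L_p$-norms were treated by Gupta and Song (1997). General contours appear in Fernández et al. (1995), Kamiya et al. (2008) and Liebscher and Richter (2020).

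Every norm can be used in this way, but not every norm is compatible with uniform marginals. Euclidean spherical copulas exist only up to dimension three, see Perlman and Wellner (2011). Bernard, Müller and Oesting (2022) proved that an $L_p$-norm spherical copula exists in dimension $n$ if and only if $p\ge n-1$. Their theorem is the closest earlier result that we know of. With $\mathbf 1=(1,\dots,1)$, its condition reads
$$\max_{x\neq0}\frac{\|x\|_p}{\|x\|_\infty}=\|\mathbf 1\|_p\le n^{1/(n-1)}.$$
The right-hand side tends to one. This suggests that in high dimensions uniform marginals force the contours to be almost cubes.

We show that this is false, and we find the correct bound. Throughout we consider absolute norms, i.e. norms that are invariant under sign changes of the coordinates, scaled so that the coordinate vectors have norm one. Let $\kappa_n$ be the supremum of $\|\mathbf 1\|$ over all such norms on $\mathbb R^n$ that have a spherical copula. We prove that
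$$\lim_{n\to\infty}\kappa_n=\kappa:=\Big(\int_0^1Q(s)\,ds\Big)^{-1}\approx1.272,$$
where $Q$ is the quantile function defined in (4) below. Thus the unit ball must contain a cube of half side $1/\kappa-o(1)$, where $1/\kappa\approx0.786$, and this lower bound is sharp. For norms that are also permutation invariant we obtain the asymptotically sharp bound in all directions at once.

The reason behind these results is an entropy condition. If a norm has a spherical copula, then the norm of a long i.i.d. sample with differential entropy $h$ hardly depends on the observations below $e^h$. For limits of permutation invariant norms, in a sense made precise below, this turns out to be the only obstruction.

Section 2 contains the definitions and conditions for existence. The extremal norm is constructed in Section 3, and the matching bound is proved in Section 4. Section 5 gives the characterization by entropy. Norms that are not absolute are not treated.

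## 2 Spherical copulas for absolute norms

Let $n\ge2$. An absolute norm on $\mathbb R^n$ is nondecreasing in each $|x_i|$. We call it *symmetric* if it is also permutation invariant, and *standardized* if $\|e_i\|=1$ for all coordinate vectors $e_i$. In the latter case $\|x\|_\infty\le\|x\|\le\|\mathbf 1\|\,\|x\|_\infty$. Put
$$K=\{x\in[0,\infty)^n:\|x\|\le1\},\qquad v=\operatorname{vol}(K),$$
and let $W$ be uniformly distributed on $K$. By polar decomposition, $\|W\|\sim Beta(n,1)$ is independent of $U=W/\|W\|$. A *positive spherical distribution* is the law of $R\cdot U$ with $R\ge0$ independent of $U$.

**Definition 1.** A *spherical copula* is a positive spherical distribution with $U(0,1)$ marginals. A standardized absolute norm is *admissible* if it has a spherical copula.

For $L_p$-norms these are the positive spherical copulas of Bernard et al. (2022). As in their paper, independent random signs give a bijection with the spherical distributions on $\mathbb R^n$ that have $U(-1,1)$ marginals. Standardization is only a choice of scale: the essential supremum of $U_i$ is $1/\|e_i\|$, so uniform marginals force all $\|e_i\|$ to be equal.

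### 2.1 Conditions for existence

Fix a standardized absolute norm. Let $K_i\subset\mathbb R^{n-1}$ be the projection of $K$ that omits coordinate $i$. The part of $K$ above $x'\in K_i$ is a segment $[0,\ell_i(x')]$. The function $\ell_i$ is concave, at most one, and positive in the interior of $K_i$. Let $T_i$ be the length of the segment that contains $W$. Then, for $\varphi\geq0$,
$$E\varphi(T_i)=\frac1v\int_{K_i}\varphi(\ell_i)\,\ell_i\,dx'. \tag{1}$$
The first lemma combines Khinchine's representation of a decreasing density as a mixture of uniform densities (Feller, 1971, Section V.9) with a deconvolution argument like that of Perlman and Wellner (2011).

**Lemma 2.** *Let $R\geq0$ be independent of $W$. Then $R\cdot U$ has $U(0,1)$ marginals if and only if $R\,T_i\sim Beta(n,1)$ for all $i$. In this case $R\le1$ a.s., and the law of $R$ is unique.*

*Proof.* Both $U_i$ and $T_i$ have essential supremum one, so either property implies $R\le1$. Given $T_i$, the variable $W_i$ is uniform on $[0,T_i]$. Hence
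$$\frac{E(T_i^k)}{k+1}=E(W_i^k)=\frac n{n+k}E(U_i^k),\qquad k\in\mathbb N.$$
Therefore $E(RU_i)^k=1/(k+1)$ is equivalent to $E(R^k)E(T_i^k)=n/(n+k)$. Distributions on $[0,1]$ are determined by their moments. ∎

We will use the inequality $v^{n-1}\le\prod_{i=1}^n\operatorname{vol}(K_i)$ of Loomis and Whitney (1949) twice. It first gives a necessary condition.

**Lemma 3.** *An admissible norm satisfies $v\ge1/4$ and*
$$\operatorname{vol}\{x'\in K_i:\ell_i(x')\le t\}\le2t^{n-1},\qquad 0<t\le1,\quad i=1,\dots,n.$$

*Proof.* Lemma 2 gives $P(T_i\le t)\le P(RT_i\le t)=t^n$. By (1) the volume in question equals
$$v\,E\big(T_i^{-1}1_{[T_i\le t]}\big)=v\Big(\frac{P(T_i\le t)}t+\int_0^t\frac{P(T_i\le s)}{s^2}\,ds\Big)\le\frac{vn}{n-1}\,t^{n-1}\le2t^{n-1}.$$
For $t=1$ we get $\operatorname{vol}(K_i)\le vn/(n-1)$. The Loomis–Whitney inequality now yields $v\ge(1-1/n)^n\ge1/4$. ∎

Conversely, a copula exists if short segments are sufficiently rare.

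**Lemma 4.** *A standardized symmetric norm is admissible if, with $\ell=\ell_1$,*
$$D:=\int_{\{x'\in K_1:\ \ell(x')<1\}}\ell^{1-n}\,dx'<\frac12. \tag{2}$$

*Proof.* Let $\alpha=\operatorname{vol}\{\ell=1\}$. By the inequalities of Jensen and Loomis–Whitney,
$$\alpha+D=\int_{K_1}\ell^{1-n}\,dx'\ge\frac{\operatorname{vol}(K_1)^n}{v^{n-1}}\ge1.$$
So the measure $\nu(B)=\alpha^{-1}\int_{\{\ell\in B\}}\ell^{1-n}dx'$ on $(0,1)$ has total mass $D/\alpha<1$. Consider the equation
$$g(z)=1-\int_{[z,1)}g(z/t)\,\nu(dt),\qquad0<z\le1.$$
Its right-hand side maps the set of Borel functions $(0,1]\to[0,1]$ into itself and is a contraction in the supremum norm. Hence there is a solution $g$ in this set.

Put $f_R(r)=(v/\alpha)\,n r^{n-1}g(r)$ on $(0,1]$, and $f_R=0$ elsewhere. By (1), the multiplicative convolution of $f_R$ with the law of $T_1$ has the density
$$E\big(T_1^{-1}f_R(z/T_1)\big)=nz^{n-1}\Big(g(z)+\int_{[z,1)}g(z/t)\,\nu(dt)\Big)=nz^{n-1},\qquad 0<z\le 1.$$
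In particular $f_R$ integrates to one. All $T_i$ have the same law, so Lemma 2 applies. ∎

The resulting copula has the density $g(\|x\|)/\alpha\geq 1-D/\alpha$ on $K$, so its support is all of $K$. For small $D$ it is close to the independence copula in total variation. Our results concern the shape of the contours, which can nevertheless be far from cubic.

### 2.2 A replacement lemma

Write $h(X)=h(f)=-\int f\log f$ for the entropy of a random variable $X$ with density $f$. Let $f$ be a density on $[0,1]$ bounded by some $M\ge e$. Then $\int f\log^2f\le\log^2M+4/e^2\le2\log^2M$. Since $e^y\le1+y+y^2$ for $y\le1$, we obtain
$$\int f^{1+\theta}\le\exp\big(-\theta h(f)+2\theta^2\log^2M\big),\qquad0<\theta\le1/\log M. \tag{3}$$
Together with (3), the next lemma allows us to rearrange the mass below $e^{h(f)}$ while barely changing the probability of $K$. The proof exchanges one coordinate at a time, as in Lindeberg (1922).

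**Lemma 5.** *Let the norm be admissible, $0<t\le1$ and $\theta>0$. Let $\boldsymbol X$ and $\boldsymbol Y$ each have independent components, with densities $f_i$ and $g_i$ on $[0,1]$. Assume that $f_i=g_i$ on $(t,1]$ and that $\int f_i^{1+\theta}$ and $\int g_i^{1+\theta}$ are at most $L_i^\theta$. Then*
$$|P(\boldsymbol X\in K)-P(\boldsymbol Y\in K)|\le n\Big(2t^{n-1}\prod_{i=1}^nL_i\Big)^{\theta/(1+\theta)}.$$

*Proof.* Replace $f_i$ by $g_i$ for $i=1,\dots,n$ in turn. In step $i$, condition on the vector $x'$ of the other coordinates. If $x'\notin K_i$, both conditional probabilities of $K$ vanish. Otherwise they are $\int_0^{\ell_i(x')}f_i$ and $\int_0^{\ell_i(x')}g_i$, and these agree when $\ell_i(x')\ge t$.

The change in step $i$ is thus at most the probability of the set in Lemma 3. By Hölder's inequality this is at most $(2t^{n-1}\prod_{j\ne i}L_j)^{\theta/(1+\theta)}$. Finally, $L_i\ge1$ by Jensen's inequality. ∎

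## 3 An extremal norm

### 3.1 The quantile function $Q$

For $0<s\le1$ let $w(s)$ be the unique solution $w\geq1$ of $1+(w-1)e^w=1/s$, and define
$$Q(s)=\exp\Big(-\int_s^1\frac{e^{-w(u)}}u\,du\Big),\qquad0\le s\le1. \tag{4}$$
Then
$$\frac{Q'(s)}{Q(s)}=\frac{e^{-w}}s=w-1+e^{-w}. \tag{5}$$
From $1+(w-1)e^w\ge e^{w-1}$ we get $w(s)\le1+\log(1/s)$. So (5) is integrable and $Q(0)>0$. The function $Q$ is continuous and strictly increasing, it is smooth on $(0,1]$, and $Q(1)=1$. Numerical integration gives
$$Q(0)\approx0.488,\qquad a:=\int_0^1Q(s)\,ds\approx0.786,\qquad\kappa=1/a\approx1.272.$$
The proofs do not use these decimal values.

Let $f$ be the density of $Q(V)$ for $V\sim U(0,1)$. We define $f_s$ by spreading the mass below $Q(s)$ uniformly:
$$f_s=\frac s{Q(s)}\,1_{[0,Q(s)]}+f\,1_{(Q(s),1]},\qquad0\le s\le1.$$
Thus $f_1$ is the uniform density and $f_0=f$. The function $Q$ has been chosen so that part c) of the following lemma holds.

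**Lemma 6.**
*a) $Q(s)\ge s^{1/e}$ for all $s\in[0,1]$.*
*b) $f$ is log-concave on $(Q(0),1]$, and $f_s\le e$ for all $s$.*
*c) $h(f_s)=\log Q(s)$ for all $s\in[0,1]$.*

*Proof.* Part a) follows from (4) and $w\ge1$.

For b), note that $\log f(Q(s))=-\log Q'(s)=w+\log s-\log Q(s)$ and $w'=-1/(s^2we^w)$. Differentiating and dividing by $Q'(s)$ gives
$$(\log f)'(Q(s))=\frac1{Q(s)}\Big(e^w-1-\frac1{sw}\Big)=\frac{e^w-1-w}{w\,Q(s)}.$$
This is positive. It decreases in $s$, because $w$ decreases and $Q$ increases. Hence $f$ is log-concave and $f\le f(1)=e$. Moreover $s/Q(s)\le1$ by a).

For c), we have for $s>0$
$$h(f_s)=s\log\frac{Q(s)}s+\int_s^1\log Q'(u)\,du. \tag{6}$$
By (5), the derivative of (6) is
$$\log\frac{Q}{sQ'}+\frac{sQ'}Q-1=w+e^{-w}-1=\frac{Q'}Q.$$
Both sides of c) vanish at $s=1$. The case $s=0$ follows by taking the limit. ∎

### 3.2 Existence of the copula

Let $x_1^*\ge\dots\ge x_n^*$ be the ordered absolute values of the components of $x$. We consider the Marcinkiewicz norm
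$$\|x\|_Q=\max_{1\le k\le n}\frac{x_1^*+\dots+x_k^*}{S_k},\qquad S_k=n\int_{1-k/n}^1Q(u)\,du.$$
It satisfies $\|x\|_Q\ge\|x\|_\infty$, and $\|\mathbf 1\|_Q=\kappa$ in every dimension.

**Theorem 7.** *Let $n\ge2$ and $b_n=(6n)^{-1/(e(n-1))}$. Then the symmetric norm*
$$\|x\|=\max\{\|x\|_\infty,\ b_n\|x\|_Q\}$$
*is admissible.*

*Proof.* Write $b=b_n$ and $q_k=S_k-S_{k-1}$, with $S_0=0$. Thus $q_k$ is the mean of $Q$ over $[1-k/n,\,1-(k-1)/n]$. Lemma 6 a) gives $q_1\ge(1-1/n)^{1/e}\ge b$, so the norm is standardized.

We verify (2). By scaling, $D=\int_{\{\ell<b\}}\ell^{1-n}dx'$, where $\ell$ now denotes the segment length of the polytope
$$bK=\Big\{x\in[0,b]^n:\ \sum_{i\in J}x_i\le S_{|J|}\text{ for all }J\subset\{1,\dots,n\}\Big\}.$$
If $\ell(x')<b$, then the point $x=(\ell(x'),x')$ satisfies $\sum_{i\in J}x_i=S_{|J|}$ for some $J$ containing $1$. Let $B_k$ be the set of those $x'$ for which this happens with $|J|=k$.

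Fix $k$ and $x'\in B_k$, and put $s=1-k/n$ and $t=Q(s)$. Removing one index from $J$, or adding one, shows that
$$x_i\ge q_k>t\quad(i\in J),\qquad x_i\le q_{k+1}<t\quad(i\notin J).$$
In particular $t<\ell(x')<b$.

The vector $(x_i)_{i\in J}$ is majorized by $(q_1,\dots,q_k)$: the totals agree, and the ordered partial sums of the first are at most those of the second. Sums of a convex function increase under majorization (Marshall et al., 2011, Chapter 3). Since $-\log f$ is convex, this and Jensen's inequality give
$$-\sum_{i\in J}\log f(x_i)\le-\sum_{j=1}^k\log f(q_j)\le n\int_s^1\log Q'(u)\,du.$$
For each of the $ns$ remaining indices we have $f_s(x_i)=s/t$. By (6) and Lemma 6 c),
$$\prod_{i=1}^nf_s(x_i)\ge e^{-nh(f_s)}=t^{-n}.$$
As $f_s\le e$, it follows that $\prod_{i=2}^nf_s(x_i)\ge t^{-n}/e$ on $B_k\subset[0,b]^{n-1}$.

We integrate this inequality. Since $t<b$, Lemma 6 a) gives $\int_0^bf_s=Q^{-1}(b)\le b^e$. Therefore
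$$\operatorname{vol}(B_k)\le e\,t^n\,b^{e(n-1)}=\frac{e\,t^n}{6n}.$$
On $B_k$ we have $\ell^{1-n}\le t^{1-n}$, so $B_k$ contributes at most $e/(6n)$ to $D$. Hence $D\le e/6<1/2$, and Lemma 4 applies. ∎

For $n=100$ this norm has $\|\mathbf 1\|\approx1.24$, whereas every admissible $L_p$-norm has $\|\mathbf 1\|_p<1.05$.

## 4 A sharp bound for admissible norms

We now show that Theorem 7 is asymptotically optimal.

**Theorem 8.** *There is an absolute constant $c_0$ such that the following holds for all $n\geq2$, with $\varepsilon_n=c_0\sqrt{(\log n)/n}$.*

*a) Every admissible norm on $\mathbb R^n$ satisfies $\|x\|\le(1+\varepsilon_n)\,\kappa\,\|x\|_\infty$ for all $x$.*

*b) Every symmetric admissible norm on $\mathbb R^n$ satisfies $\|x\|\le(1+\varepsilon_n)\|x\|_Q$ for all $x$.*

By Lemma 3, a uniform sample lies in $K$ with probability at least $1/4$. The idea is to deform the uniform density into $f$ along the path $(f_s)$, using Lemma 5 in each step. A few coordinates are treated separately, which is needed for norms that are not symmetric.

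**Lemma 9.** *Let $\delta=8\sqrt{(\log n)/n}$, and let $J\subset\{1,\dots,n\}$ satisfy $|J|\le1/\delta$. Put $Z_i=1$ for $i\in J$ and $Z_i=Q(V_i)$ otherwise, with i.i.d. $V_i\sim U(0,1)$. If $n$ exceeds an absolute constant, then every admissible norm satisfies*
$$P\big(\|\boldsymbol Z\|\le e^{2\delta}\big)\ge1/5.$$

*Proof.* Let $b=e^{-\delta}$. Define $\tilde f_s(x)=f_s(x/b)$ on $[0,b]$ and $\tilde f_s=1$ on $(b,1]$. These are densities bounded by $e$, the density $\tilde f_1$ is uniform, and
$$h(\tilde f_s)=b\log Q(s)\ge\log Q(s).$$
Let $g$ be the density equal to $0$ on $[0,b^2)$, to $1/(1-b)$ on $[b^2,b]$, and to $1$ on $(b,1]$. For large $n$ we have $g\le2/\delta$. Since $Q(0)>0$, we can choose $1=s_0>\dots>s_m=0$ with $m=O(1/\delta)$ and
$$\log Q(s_{j-1})-\log Q(s_j)\le\delta/4.$$

Start with independent uniform coordinates. In step $j$, change the densities of the coordinates outside $J$ from $\tilde f_{s_{j-1}}$ to $\tilde f_{s_j}$. In the first step also give the coordinates in $J$ the density $g$, and leave them unchanged afterwards.

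In step $j$ the old and new densities agree above $t=bQ(s_{j-1})$. Outside $J$ their entropies are at least $\log t+3\delta/4$. Take $\theta=\delta/8$. By (3) with $M=e$, Lemma 5 applies with $L_i=t^{-1}e^{-\delta/2}\geq1$ for $i\notin J$, and with $2/\delta$ times this value for $i\in J$.

We have $t\ge bQ(0)$ and $\delta^{-1}\log(2/\delta)\le\delta^{-1}\log n=n\delta/64$. So for large $n$,
$$2t^{n-1}\prod_iL_i\le\frac2t\,e^{-n\delta/2}\Big(\frac2\delta\Big)^{1/\delta}\le e^{-n\delta/3}.$$
Also $\theta/(1+\theta)\ge\delta/9$. Each step therefore changes the probability of $K$ by at most $ne^{-n\delta^2/27}\le1/n$. After all steps this probability is at least $1/4-m/n\ge1/5$.

The final coordinates are independent and stochastically larger than the $b^2Z_i$. Monotonicity of the norm gives $P(b^2\boldsymbol Z\in K)\ge1/5$. ∎

*Proof of Theorem 8.* Since $\|x\|\le n\|x\|_\infty\le n\|x\|_Q$, it suffices to consider large $n$. All implied constants below are absolute.

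a) Take a supporting functional of the norm at $\mathbf 1$. As the norm is absolute, its coefficients can be taken nonnegative. This gives weights $\lambda_i\ge0$ with sum one such that
$$\|\mathbf 1\|\sum_i\lambda_ix_i\le\|x\|\qquad\text{for all }x.$$
Let $J$ consist of the indices of the $k=\lfloor1/\delta\rfloor$ largest weights, and let $\omega=\sum_{i\in J}\lambda_i$. Outside $J$ we have $\lambda_i\le\omega/k$. Hence $\sum_i\lambda_iZ_i$ has mean $a+(1-a)\omega$ and variance at most $\omega/(4k)$. By Chebyshev's inequality, with probability at least $8/9$,
$$\sum_i\lambda_iZ_i\ge a+(1-a)\omega-\frac32\sqrt{\frac\omega k}\ge a-\frac9{16(1-a)k}.$$
Since $8/9+1/5>1$, this event meets the event of Lemma 9. Thus $\|\mathbf 1\|\,(a-O(\delta))\le e^{2\delta}$, which proves a).

b) Take $J=\emptyset$. Since $\sqrt n\,\delta\to\infty$, with probability tending to one the empirical distribution function of $V_1,\dots,V_n$ is uniformly within $\delta$ of the true one. The order statistics then satisfy $V_{(i)}\ge i/n-\delta$ for all $i$. By Lemma 9 there is thus a realization $z$ of $\boldsymbol Z$ with $\|z\|\le e^{2\delta}$ and
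$$z_1^*+\dots+z_k^*\ge n\int_{1-k/n}^1Q\big((u-\delta)_+\big)\,du,\qquad k=1,\dots,n.$$
Uniformly in $s\in[0,1]$ we have
$$\int_s^1\Big(Q(u)-Q\big((u-\delta)_+\big)\Big)du=O\big(\delta(1-s)\big).$$
For $s\ge1/2$ this holds because $Q$ is Lipschitz on $[1/4,1]$. For $s<1/2$ it holds because the integral over $[0,1]$ is at most $\delta$. As $S_k\ge kQ(0)$, we conclude that $z_1^*+\dots+z_k^*\ge(1-O(\delta))S_k$. Consequently, for all $x$ and $k$,
$$\sum_{i\le k}x_i^*\le(1+O(\delta))\,\|x\|_Q\sum_{i\le k}z_i^*.$$
By Ky Fan's dominance theorem, an ordering of all these partial sums implies the same ordering of every symmetric norm (Marshall et al., 2011, Chapter 4). Hence $\|x\|\le(1+O(\delta))\|x\|_Q\|z\|$, and b) follows. ∎

Since $b_n=1-O((\log n)/n)$, Theorems 7 and 8 determine the limit announced in the introduction.

**Corollary 10.** *The supremum $\kappa_n$ of $\|\mathbf 1\|$ over all admissible norms on $\mathbb R^n$ satisfies*
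$$\kappa-O\Big(\frac{\log n}n\Big)\le\kappa_n\le\kappa+O\Big(\sqrt{\frac{\log n}n}\Big).$$

## 5 Limits of admissible norms

To compare norms of different dimensions we regard vectors as random variables on an atomless probability space. Let $X^*$ denote the decreasing rearrangement of $|X|$ on $(0,1)$. We consider norms $N$ on the bounded random variables with two properties:

- **(N1)** $N(X)\le N(Y)$ whenever $\int_0^uX^*\le\int_0^uY^*$ for all $u\in(0,1]$.
- **(N2)** $N(1_A)\to1$ as $P(A)\downarrow0$.

Property (N1) is monotonicity in the increasing convex order of the absolute values. It is familiar from rearrangement invariant spaces, see Bennett and Sharpley (1988). Property (N2) plays the role of standardization. Together they give
$$\|X\|_\infty\le N(X)\le\Lambda\|X\|_\infty,\qquad\Lambda=N(1).$$

With $I$ uniform on $\{1,\dots,n\}$, the formula $N_n(x)=N(x_I)$ defines a symmetric norm on $\mathbb R^n$. We call $N$ *attainable* if there are admissible norms $\|\cdot\|_{(n)}$ on $\mathbb R^n$ such that $\|x\|_{(n)}/N_n(x)\to1$ as $n\to\infty$, uniformly in $x\ne0$.

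**Lemma 11.** *If $X_1,X_2,\dots$ are independent copies of a bounded $X\ge0$, then $N_n(X_1,\dots,X_n)\to N(X)$ a.s.*

*Proof.* As $N$ is Lipschitz with respect to $\|\cdot\|_\infty$, we may assume that $X$ takes finitely many values. Their empirical frequencies are eventually within a factor $1+\varepsilon$ of their probabilities. If $Y\ge 0$ and $P(Y>s)\le(1+\varepsilon)P(X>s)$ for all $s\ge0$, then $Y^*(u)\le X^*(u/(1+\varepsilon))$. So $N(Y)\le(1+\varepsilon)N(X)$ by (N1). Apply this to the empirical distribution, in both directions. ∎

**Theorem 12.** *A norm $N$ satisfying (N1) and (N2) is attainable if and only if*
$$N(X)=N\big(X1_{[X>t]}\big)\qquad\text{whenever }0<t<e^{h(X)}, \tag{7}$$
*for every bounded $X\ge0$ with a bounded density. In this case the approximating admissible norms can be chosen symmetric.*

*Proof.* **Necessity.** Let $X$ and $t$ be as in (7), and put $Y=(1-\varepsilon)X+\varepsilon X1_{[X>t]}$. The densities of $X$ and $Y$ are bounded and agree above $t$. For small $\varepsilon>0$,
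$$h(Y)=h(X)+P(X\le t)\log(1-\varepsilon)>\log t.$$

Suppose that $N(Y)<N(X)$. After rescaling $X$, $Y$ and $t$ by a common factor we may assume $N(Y)<1<N(X)$. Since $\|X\|_\infty\ge e^{h(X)}>t$, we have $\|X\|_\infty=\|Y\|_\infty<1$. By Lemma 11, an i.i.d. sample of size $n$ lies in the unit ball of $\|\cdot\|_{(n)}$ with probability tending to one for $Y$ and to zero for $X$.

On the other hand, by (3) there are $\theta>0$ and $L<1/t$, independent of $n$, such that Lemma 5 applies with all $L_i=L$. So the difference of the two probabilities tends to zero, a contradiction. Therefore
$$N(X)\le N(Y)\le(1-\varepsilon)N(X)+\varepsilon N\big(X1_{[X>t]}\big).$$
This gives $N(X)\le N(X1_{[X>t]})$, and the reverse inequality holds by (N1).

**Sufficiency.** Fix $c\in(0,1/4)$. By (N2) there is $\gamma\in(0,1)$ such that
$$(1-c)N(1_A)<1\qquad\text{whenever }P(A)\le\gamma. \tag{8}$$
Put $\eta=\gamma c/4$ and $d=c\eta$. Let $V\sim U(0,1)$ be independent of $I$, and define
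$$\Psi(Y)=N\big((Y-2c)_+\big),\qquad Y_x=x_I+d\,V,\qquad K=\{x\in[0,1]^n:\Psi(Y_x)\le1\}.$$
The map $x\mapsto\Psi(Y_x)$ is continuous, convex, nondecreasing and permutation invariant. For $n\ge1/\gamma$, the set $K$ contains the coordinate vectors by (8). Hence $K$ is the positive part of the unit ball of a standardized symmetric norm. From $x_I-2c\le(Y_x-2c)_+\le x_I$ we get
$$\frac{N_n(x)}{1+2c\Lambda}\le\|x\|\le N_n(x).$$
We show in three steps that this norm is admissible for all large $n$. The theorem then follows by letting $c$ tend to zero slowly with $n$.

*Step 1.* Let $Y$ have a bounded density on $[0,1+d]$, and let $\sigma>0$. We claim that
$$P(Y>\sigma)\ge\gamma\ \text{ and }\ h(Y)>\log\sigma-4\eta\quad\Longrightarrow\quad\Psi(Y)=\Psi\big(Y1_{[Y>\sigma]}\big). \tag{9}$$
For $\sigma\le2c$ the conclusion always holds. Otherwise put $\tau=\sigma-2c$. Let $X=\tau Y/\sigma$ on $\{Y\le\sigma\}$ and $X=Y-2c$ on $\{Y>\sigma\}$. Then $X\ge(Y-2c)_+$, and $X$ has a bounded density. Since $\sigma\le2$, we have $\log(\sigma/\tau)\ge2c/\sigma\ge c$. Hence
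$$h(X)=h(Y)-P(Y\le\sigma)\log\frac\sigma\tau>\log\tau-4\eta+\gamma\log\frac\sigma\tau\ge\log\tau.$$
Now (7) gives $\Psi(Y)\le N(X)=N(X1_{[X>\tau]})=\Psi(Y1_{[Y>\sigma]})$. The reverse inequality holds by monotonicity.

*Step 2.* Let $x'\in K_1$ with $\ell=\ell_1(x')<1$. Put $x=(\ell,x')$, $y=(\min\{1,\ell+d\},x')$ and $\sigma=\ell+2d$. Then $x\in K$ and $y\in[0,1]^n\setminus K$. The variable $Y_y1_{[Y_y>\sigma]}$ vanishes on $\{I=1\}$, so it is at most $Y_x$. Thus
$$\Psi\big(Y_y1_{[Y_y>\sigma]}\big)\le1<\Psi(Y_y). \tag{10}$$
This forces $\sigma>2c$, and so $\ell\ge c$.

If $P(Y_y>\sigma)<\gamma$, decrease $\sigma$ until this probability equals $\gamma$. Then (10) remains true by (8), because $(Y_y-2c)_+\le1-c$. In either case (9) yields
$$h(Y_y)\le\log(\ell+2d)-4\eta\le\log\ell-2\eta. \tag{11}$$

*Step 3.* We bound the integral (2) by the method of types (Cover and Thomas, 2006, Chapter 11). Divide $[0,1]$ into $m$ equal intervals. Let $H$ be independent of $V$ and have as its density the histogram of the $n-1$ components of $x'$.

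The variables $H$ and $y_I$ can be coupled to differ by at most $1/m$ outside an event of probability $1/n$. So the densities of $H+d\,V$ and $Y_y$ have $L_1$-distance at most $2/(md)+2/n$. Both are supported in $[0,2]$ and bounded by $1/d$. Since $u\log u$ is uniformly continuous on $[0,1/d]$, their entropies differ by at most $\eta$ once $m$ and $n$ exceed a bound depending only on $d$ and $\eta$. Fix such an $m$. Adding an independent variable does not decrease entropy, so (11) gives
$$h(H)\le h(H+d\,V)\le\log\ell-\eta.$$

Consider the set of all $x'\in[0,1]^{n-1}$ with a given histogram. On this set the joint density of $n-1$ independent copies of $H$ equals $e^{-(n-1)h(H)}$. Its volume is therefore at most $e^{(n-1)h(H)}$, and it contributes at most $e^{-(n-1)\eta}$ to (2). There are at most $n^m$ histograms. Hence $D\le n^me^{-(n-1)\eta}\to0$, and Lemma 4 applies for large $n$. ∎

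Being close to the maximum norm does not make a norm attainable. For example, let
$$N(X)=\max\{\|X\|_\infty,\ \lambda(E|X|^p)^{1/p}\},\qquad\lambda>1,\quad1\le p<\infty.$$
Take $X$ with a bounded positive density on $(0,1)$ that is so concentrated near one that $\lambda(EX^p)^{1/p}>1$. Then every truncation strictly decreases $N(X)$. So (7) fails, however close $\lambda$ is to one.

Finally, the results of Sections 3 and 4 identify the largest solution of (7).

**Corollary 13.** *The norm*
$$N_Q(X)=\sup_{0<u\le1}\frac{\int_0^uX^*(s)\,ds}{\int_{1-u}^1Q(s)\,ds}$$
*is attainable. Every attainable norm $N$ with (N1) and (N2) satisfies $N\le N_Q$.*

*Proof.* Clearly $N_Q$ satisfies (N1) and (N2). For $X=x_I$ the numerator is linear between the points $k/n$, while the denominator is concave. Hence $(N_Q)_n=\|\cdot\|_Q$. The norms of Theorem 7 lie between $b_n\|\cdot\|_Q$ and $\|\cdot\|_Q$, so $N_Q$ is attainable.

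If $N$ is attainable, Theorem 12 provides symmetric approximating norms. Theorem 8 b) then gives $N_n\le(1+o(1))(N_Q)_n$, and Lemma 11 yields $N\le N_Q$. ∎

## References

Bennett, C. and Sharpley, R. (1988) *Interpolation of Operators*. Academic Press.

Bernard, C., Müller, A. and Oesting, M. (2022) $L_p$-norm spherical copulas. arXiv:2206.10180.

Cover, T. M. and Thomas, J. A. (2006) *Elements of Information Theory*, 2nd ed. Wiley.

Feller, W. (1971) *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Fernández, C., Osiewalski, J. and Steel, M. F. J. (1995) Modeling and inference with $v$-spherical distributions. *Journal of the American Statistical Association* **90**, 1331–1340.

Gupta, A. K. and Song, D. (1997) $L_p$-norm spherical distribution. *Journal of Statistical Planning and Inference* **60**, 241–260.

Kamiya, H., Takemura, A. and Kuriki, S. (2008) Star-shaped distributions and their generalizations. *Journal of Statistical Planning and Inference* **138**, 3429–3447.

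Liebscher, E. and Richter, W.-D. (2020) Modelling with star-shaped distributions. *Dependence Modeling* **8**, 45–69.

Lindeberg, J. W. (1922) Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift* **15**, 211–225.

Loomis, L. H. and Whitney, H. (1949) An inequality related to the isoperimetric inequality. *Bulletin of the American Mathematical Society* **55**, 961–962.

Marshall, A. W., Olkin, I. and Arnold, B. C. (2011) *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer.

Perlman, M. D. and Wellner, J. A. (2011) Squaring the circle and cubing the sphere: circular and spherical copulas. *Symmetry* **3**, 574–599.
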